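# THE WORST-CASE COMPLEXITY OF THE SHRINKING PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinking projection method keeps every half-space that it generates. We show that it can nevertheless be quadratically slower than the proximal point algorithm which it modifies. We consider one fixed resolvent, a solution within distance one of the starting point, and prescribed relaxation parameters in $[\theta,1]$ with $\theta>0$. In an infinite-dimensional Hilbert space, the worst-case number of steps needed to reach residual $\varepsilon$ has exact order $\varepsilon^{-2}$. This order is attained by proximal mappings of polyhedral convex functions, for which the proximal point algorithm needs only $O(\varepsilon^{-1})$ steps. In $\mathbb R^d$ the worst case is at least of order $\varepsilon^{-2+108/d}$. It is $O(\varepsilon^{-1}\log(1/\varepsilon))$ in the plane, and for constant relaxation in $\mathbb R^3$ its order lies between $\varepsilon^{-7/6}$ and $\varepsilon^{-3/2}$. As an application, the lower bound $\varepsilon^{-2}$ is extended to the generalized projection scheme for a monotone variational inequality in every infinite-dimensional reflexive, strictly convex and smooth Banach space.

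**Keywords.** Shrinking projection method; Worst-case complexity; Mixed variational inequality; Proximal mapping; Maximal monotone operator.

## 1. Introduction

Let $E$ be a real reflexive, strictly convex and smooth Banach space with duality mapping $J$, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For a nonempty closed convex set $C$, Alber's generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ over $C$ [1]. In a Hilbert space it is the metric projection $P_Cx$. We write $F(T)$ for the fixed point set of a mapping $T$.

Given a monotone operator $A:C\to E^*$ and a convex function $\varphi$, Browder's mixed variational inequality [2] asks for $x\in C$ with

$$\langle y-x,Ax\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.\tag{1.1}$$

In the simplest case, $C=E$ is a Hilbert space $H$ and $A=0$. The resolvent of (1.1) is then the proximal mapping $T=(I+\partial\varphi)^{-1}$, whose fixed points are the minimizers of $\varphi$.

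The iterates of a resolvent need not converge strongly [3]. Hybrid methods [4–6] enforce strong convergence by projecting the starting point onto the intersection of two half-spaces. Takahashi, Takeuchi and Kubota [7] proposed keeping all the half-spaces.

**Theorem TTK.** *Let $S:H\to H$ be nonexpansive with $F(S)\ne\emptyset$, and let $0\le\alpha_n\le a<1$. Put $C_0=H$ and*

$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\\ C_{n+1}=\{z\in C_n:\|z-y_n\|\le\|z-x_n\|\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases}\tag{1.2}$$

*Then $x_n\to P_{F(S)}x_0$.*

Wang and Zhang [8] extended this method to countable systems of problems (1.1), mixed equilibrium problems and hemi-relatively nonexpansive mappings. For one variational inequality with $\varphi=0$, their statement reads as follows. We write $\Pi_CJ^{-1}$ for the mapping on $E^*$ that they denote by $\Pi_C$.

**Theorem WZ.** *Let $E$ be uniformly smooth and strictly convex with the Kadec–Klee property. Let $A$ be continuous and monotone, and let the solution set $\mathcal F$ be nonempty. Let $r>0$, $\alpha_n\in[0,1]$ and $\liminf\alpha_n(1-\alpha_n)>0$. Take $x_0\in C_0=C$ and*

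$$\begin{cases}v_n\in C,\quad \langle y-v_n,Av_n\rangle+\frac1r\langle y-v_n,Jv_n-Jx_n\rangle\ge0,\ \forall y\in C,\\ u_n=\Pi_CJ^{-1}(\alpha_nJx_n+(1-\alpha_n)Jv_n),\\ C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0.\end{cases}\tag{1.3}$$

*Then $x_n\to\Pi_{\mathcal F}x_0$.*

Neither theorem gives a rate. In contrast, rates are known for the methods without memory. Let $\operatorname{dist}(x_0,F(T))\le1$.

- For a proximal mapping, the iterates $y_n=T^nx_0$ satisfy $\varphi(y_n)-\min\varphi\le1/(2n)$ [3]. The step lengths are nonincreasing and $\|y_k-y_{k+1}\|^2\le\varphi(y_k)-\varphi(y_{k+1})$, so $\|Ty_{2n}-y_{2n}\|\le1/n$.
- For any nonexpansive $T$, Halpern's iteration converges strongly to $P_{F(T)}x_0$ [9] with residual at most $2/(n+1)$ [10]. This rate is optimal [11].

For (1.2), the standard argument gives only $O(\varepsilon^{-2})$ steps to residual $\varepsilon$. That argument makes no use of the older half-spaces, so one may expect the true rate to be better.

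In this paper we prove that it is not better in high dimension, and that it is better in dimensions two and three. We work with the scheme

$$\begin{cases}x_0=0,\quad C_0=H,\quad a_n=Tx_n-x_n,\\ C_{n+1}=\{z\in C_n:\langle a_n,z-x_n\rangle\ge\theta_n\|a_n\|^2\},\\ x_{n+1}=P_{C_{n+1}}0,\end{cases}\tag{1.4}$$

where $\{\theta_n\}\subset[\theta,1]$ is prescribed and $\theta>0$. The choice $\theta_n=(1-\alpha_n)/2$ gives (1.2) with $S=T$. The choice $\theta_n=1$ gives the deeper cuts used for resolvents in [5]; see also [12].

The table bounds the worst-case number of steps until $\|a_n\|<\varepsilon$, over resolvents with a fixed point of norm at most one. Constants depending on $\theta$ and $d$ are omitted.

| Space | Lower bound | Upper bound |
|---|---|---|
| $\mathbb R^2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}\log(1/\varepsilon)$ |
| $\mathbb R^3$, $\theta_n$ constant | $\varepsilon^{-7/6}$ | $\varepsilon^{-3/2}$ |
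| $\mathbb R^d$ | $\varepsilon^{-2+108/d}$ | $\varepsilon^{-2}$ |
| $\dim H=\infty$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

All the lower bounds hold for proximal mappings. Those above $\varepsilon^{-1}$ cannot come from an oracle argument, because faster algorithms exist. Instead we construct the entire trajectory and verify every old half-space along it.

The closest earlier results that we know are Pang's rates and lower bounds for Haugazeau-type algorithms [13], and the example showing that Kelley's method can take time exponential in the dimension [14, Section 3.3]. Our Example 2.6(2) is a variant of the coordinate chain of Nemirovski and Yudin [15]. The inequality in Lemma 2.3 is a form of the smooth convex interpolation condition of [16].

## 2. Preliminaries

Fix $\theta\in(0,1]$. A *polyhedral* function is a maximum of finitely many affine functions. Every resolvent $T$ on $H$ satisfies

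$$\langle Tx-x,z-x\rangle\ge\|Tx-x\|^2,\quad x\in H,\ z\in F(T).\tag{2.1}$$

Hence $F(T)\subset C_n$ in (1.4). The following two lemmas are standard.

**Lemma 2.1.** *Let $C_0\supset C_1\supset\cdots$ be closed convex subsets of $H$ with a common point $z$, and let $x_n=P_{C_n}0$. For $l>n$,*

$$\langle x_n,x_l-x_n\rangle\ge0,\qquad \|x_l\|^2-\|x_n\|^2=2\langle x_n,x_l-x_n\rangle+\|x_l-x_n\|^2.\tag{2.2}$$

*In particular, in (1.4) we have $\sum_n\theta_n^2\|a_n\|^2\le\sum_n\|x_{n+1}-x_n\|^2\le\|z\|^2$.*

**Lemma 2.2.** *A point of a polyhedron $\{z:\langle a_k,z\rangle\ge c_k,\ k<n\}$ has least norm if and only if it is a nonnegative combination of those $a_k$ whose constraints are active at it.*

Given finitely many affine functions $\ell_j$ with gradients $a_j$, we say that $\ell_k$ *governs* a point $x$ if

$$\ell_j(x)-\ell_k(x)\ge\tfrac12\|a_j-a_k\|^2\quad\text{for all }j.$$

**Lemma 2.3.** *Let $\varphi=\max_j(\frac12\|a_j\|^2-\ell_j)$, with proximal mapping $T$. If $\ell_k$ governs $x$, then $Tx=x+a_k$.*

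*Proof.* At $y=x+a_k$, the $k$-th term of the maximum exceeds the $j$-th by $\ell_j(x)-\ell_k(x)-\frac12\|a_j-a_k\|^2\ge0$. Thus $x-y=-a_k\in\partial\varphi(y)$. □

We shall insert one trajectory into another. This changes the depths of the cuts, so we allow them to be arbitrary within a fixed range.

**Definition 2.4.** A *rule* is a sequence $F=\{F_n\}$ of functions from $[1,2]$ to $[\theta,2]$. It is *stationary* if $F_n$ does not depend on $n$.

A *track* for $F$ of *length* $M\ge1$ and *gap* $g>0$ consists of points $x_0=0,x_1,\dots,x_M$ of a Euclidean space and affine functions $\ell_0,\dots,\ell_{M-1}$ with gradients $a_k$, such that:

- (T1) $1\le\|a_k\|^2\le2$ for $k<M$.
- (T2) For $n\le M$, $x_n$ is the point of least norm satisfying the *cuts* $\langle a_k,z-x_k\rangle\ge F_k(\|a_k\|^2)$, $k<n$.
- (T3) $\ell_j(x_k)-\ell_k(x_k)\ge\frac g2\|a_j-a_k\|^2$ for $j,k<M$.
- (T4) $\ell_k(x_k)\le-g$ and $\ell_k(x_M)\ge g$ for $k<M$.

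**Definition 2.5.** A *frame* of *size* $\rho\ge1$ consists of a unit vector $e$ and a subset $K$ of the closed ball of radius $\rho$ about $0$. A track *fits* the frame if its points lie in $K$, $\langle x_M,e\rangle\ge\theta$, and

$$\langle a_k,\rho e+x-x'\rangle\ge1\quad\text{for all }k<M\text{ and }x,x'\in K.\tag{2.3}$$

A fitting track is *proximal* if, for every $k<M$, $\ell_k$ governs $x_k$ and $\langle a_k,e\rangle\ge\frac12$.

Taking $x=x'$ in (2.3) gives $\langle a_k,e\rangle\ge1/\rho$. Therefore the size of a frame may be increased freely. Moreover,

$$x_n=\sum_k\mu_ka_k\ \text{ with }\mu_k\ge0\quad\Longrightarrow\quad\sum_k\mu_k\le\rho\langle x_n,e\rangle\le\rho^2.\tag{2.4}$$

**Example 2.6.** *Let $M\ge1$.*

1. *In $\mathbb R$ there is a frame of size $3M$ in which every rule has a proximal track of length $M$ and gap $\theta/2$.*
2. *In $\mathbb R^M$ there is a frame of size $8\sqrt M$ in which every rule has a fitting track of length $M$ and gap $\theta/5$.*

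*Proof.* For (1), take $e=1$, $K=[0,2M]$, $x_{k+1}=x_k+F_k(1)$ and $\ell_k(x)=x-x_M+\theta/2$.

For (2), let $e_1,\dots,e_M$ be the standard basis and put $e_0=0$. Define

$$a_k=e_{k+1}-\tfrac12e_k,\qquad c_k=F_k(\|a_k\|^2),\qquad x_n=\sum_{k<n}c_ke_{k+1},$$

and $\ell_k(x)=\langle a_k,x-x_k\rangle-\theta/5$. Then $\langle a_k,x_n-x_k\rangle$ equals $c_k$ if $n>k$, and equals $c_{k-1}/2$ if $n<k$. Since $\|a_j-a_k\|^2\le5$, this gives (T3) and (T4). Each $e_{k+1}$ is a nonnegative combination of $a_0,\dots,a_k$, so Lemma 2.2 gives (T2).

Take $K=[0,2]^M$ and $e=M^{-1/2}\sum_ke_k$. The track fits because $\langle a_k,e\rangle\ge1/(2\sqrt M)$ and $\langle a_k,x-x'\rangle\ge-3$ on $K$. □

The track in (2) is long but is not proximal. It will serve as an input to the construction in Section 3.

Given $\{\theta_n\}$, call a polyhedral function $\varphi$ *$(\varepsilon,N)$-hard* if it has a minimizer of norm at most one and (1.4), applied to its proximal mapping, satisfies

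$$\|Tx_n-x_n\|\ge\varepsilon\quad\text{and}\quad\varphi(Tx_n)-\min\varphi\ge\varepsilon/10\qquad\text{for all }n<N.$$

**Lemma 2.7.** *Let $0<\varepsilon\le1/10$. Suppose that the rule $F_n(s)=\theta_ns$ has a proximal track of length $M$ in a frame of size $\rho=1/(5\varepsilon)$. Then every Hilbert space containing the space of the track carries an $(\varepsilon,M)$-hard function.*

*Proof.* Extend the $\ell_k$ to the Hilbert space with the same gradients. Add the constant function $\rho$ to this family and form $\varphi$ as in Lemma 2.3.

By (T4), $\rho-\ell_k(x_k)\ge1\ge\frac12\|a_k\|^2$, so $\ell_k$ still governs $x_k$. Hence $Tx_k=x_k+a_k$, and by (T2) the track is the trajectory of (1.4).

At $z=x_M+4\rho e$ we have $\ell_k(z)\ge2\rho\ge\rho+1$, so the constant function governs $z$. Thus $z$ is a minimizer, $\|z\|\le5\rho$ and $\min\varphi=-\rho$. Also

$$\varphi(Tx_k)=-\tfrac12\|a_k\|^2-\ell_k(x_k)\ge-1.$$

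Replacing $\varphi$ by $\varepsilon^2\varphi(\cdot/\varepsilon)$ multiplies all the points by $\varepsilon$. Since $\varepsilon^2(\rho-1)\ge\varepsilon/10$, the new function is $(\varepsilon,M)$-hard. □

**Definition 2.8.** Let $D\ge3$ and $0<\delta\le1$. A *$(D,\delta)$-code* is a family of unit vectors $s_i$, $i\in\mathbb Z/D\mathbb Z$, such that for some $\kappa$ and all $i$,

$$\langle s_i,s_j\rangle\le1-\delta\ \ (j\ne i),\qquad\langle s_i,s_{i+1}\rangle=\kappa,\qquad\langle s_i,s_j\rangle\ge\kappa+\delta\ \ (j\ne i\pm1).$$

**Lemma 2.9.** *(1) There is a $(D,\frac12)$-code in $\mathbb R^D$. (2) For odd $B\ge3$ and $m\ge1$, there is a $(B^m,\frac2{mB^2})$-code in $\mathbb R^{2m}$.*

*Proof.* For (1), take $s_i=(e_i-e_{i+1})/\sqrt2$ with cyclic indices.

For (2), let $\zeta_l=-\exp(\pi\sqrt{-1}/B^l)$, which is a primitive $B^l$-th root of unity. Put $s_i=m^{-1/2}(\zeta_1^i,\dots,\zeta_m^i)\in\mathbb C^m$. Then

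$$\langle s_i,s_{i+k}\rangle=\frac1m\sum_{l=1}^m\operatorname{Re}\zeta_l^k.$$

We use the inequality $\cos\alpha-\cos\beta\ge1-\cos(\beta-\alpha)\ge2/B^2$, valid when $0\le\alpha$ and $\alpha+\pi/B\le\beta\le\pi$.

If $k\not\equiv0\pmod{B^m}$, take the least $l$ with $B^l\nmid k$. Then $\zeta_l^k$ is a nontrivial $B$-th root of unity, so its real part is at most $1-2/B^2$. This gives the first condition.

The $B^l$-th roots of unity nearest to $-1$ are $\zeta_l^{\pm1}$, at angle $\pi/B^l$. So $\operatorname{Re}\zeta_l^k\ge\operatorname{Re}\zeta_l$ for all $k$ and $l$. If $k\not\equiv\pm1\pmod{B^m}$, take the least $l$ with $k\not\equiv\pm1\pmod{B^l}$.

- If $l=1$, the angle between $\zeta_1^k$ and $-1$ is at least $3\pi/B$.
- If $l\ge2$, then $\zeta_l^k$ is $\zeta_l^{\pm1}$ times a nontrivial $B$-th root of unity. The angle is therefore at least $2\pi/B-\pi/B^l$.

In both cases the angle exceeds $\pi/B^l$ by at least $\pi/B$. This gives the third condition. □

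## 3. Main results

**Theorem 3.1.** *Let $\{\theta_n\}\subset[\theta,1]$ be prescribed. For all sufficiently small $\varepsilon>0$, the following hold.*

1. *Every Hilbert space of dimension at least $1/\varepsilon$ carries an $(\varepsilon,c\varepsilon^{-2})$-hard function.*
2. *$\mathbb R^d$ carries an $(\varepsilon,c\varepsilon^{-\gamma})$-hard function, where $\gamma=\max\{1,2-108/d\}$.*
3. *If $\theta_n\equiv\theta$, then $\mathbb R^3$ carries an $(\varepsilon,c\varepsilon^{-7/6})$-hard function.*

*The constant $c>0$ and the threshold for $\varepsilon$ depend only on $\theta$, and in (2) also on $d$.*

All three parts come from one construction. The iterates jump between nearly parallel rays from the origin and gain a bounded amount of distance at each jump. Between two jumps they run through a whole given track, placed orthogonally to the current ray. The code ensures that the cuts of one run do not obstruct later runs.

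**Proposition 3.2.** *Let $0<g\le\theta/2$ and $\sigma=g/24$. Let $(K,e)$ be a frame of size $\rho$ in $V$ in which every rule has a fitting track of gap $g$ and length at least $M$. Suppose that $\mathbb R^q$ contains a $(D,\delta)$-code, and let*

$$R\ge1536\,\sigma^{-4}\delta^{-2}\rho^2.$$

*Then there is a frame of size $25R$ in dimension $\dim V+q$ with the following property. A rule $F$ has a proximal track in it, of gap $g/4$ and length at least $RM/3$, whenever*

*(a) $D\ge R$, or*

*(b) $F$ is stationary and $D\ge6\rho/\theta$.*

*Proof.* Put $\tau=4\sigma=g/6$, $\eta=\sigma^2$ and $\omega=\sigma/\sqrt{6R}$. The assumption on $R$ gives

$$3R\omega^2=\frac\eta2,\quad\sigma\delta R\omega\ge16\rho,\quad\omega\le\frac{\sigma^3\delta}{96\rho},\quad R\ge\frac{\rho^2}{\sigma^2},\quad\tau R\ge6\rho.\tag{3.1}$$

Congruences are taken modulo $D$. The proof has six steps.

**Step 1. The rays.** Write $V=\mathbb Re\oplus V_0$. We work in the orthogonal sum $\mathbb Re'\oplus\mathbb R^q\oplus V_0$, where $e'$ is a new unit vector. Define

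$$p_i=e'+\omega s_i,\qquad p_*=e'-\tfrac\omega2s_0,\qquad\nu_i=\omega e'-s_i+\tfrac\delta4(s_{i-1}-s_{i+1}).$$

Since $s_{i-1}-s_{i+1}\perp s_i$, we have $1\le\|\nu_i\|\le2$ and

$$\langle\nu_i,p_i\rangle=0,\qquad\langle\nu_i,p_j\rangle\ge\frac{\omega\delta}2\ \ (j\not\equiv i),\qquad\langle\nu_i,p_*\rangle\ge\frac\omega4.\tag{3.2}$$

Let $U_i:V\to p_i^\perp$ be the linear isometry that fixes $V_0$ and sends $e$ to $\nu_i/\|\nu_i\|$. We call the functions $G_i=\langle p_i,\cdot\rangle$ *floors*.

**Step 2. The list of points.** Every point of the list will have a *radius*. Every point except the last will carry an affine function, and hence a cut as in (T2).

The list opens with points $t_np_*$ of radius $t_n$, where $t_0=0$ and

$$t_{n+1}=t_n+\frac{F_n((1+\tau)^2\|p_*\|^2)}{(1+\tau)\|p_*\|^2}.$$

The increments lie in $[\theta/2,2]$. Let $r_*$ be the first $t_n\ge R$. The points with $t_n<r_*$ carry the function

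$$Q(x)=(1+\tau)\langle p_*,x\rangle-\tau r_*+3\tau^2,$$

and the point $r_*p_*$ carries $G_0$.

Next come rounds $i=0,\dots,L$, where $L=\lfloor R/3\rfloor$. The point preceding round $i$ carries $G_i$. Define $r_i$ by writing its cut as

$$G_i\ge r_i\|p_i\|^2.\tag{3.3}$$

If round $i$ begins at index $n$, choose a fitting track in $V$, of gap $g$ and length $M_i\ge M$, for the rule

$$F'_k(s)=F_{n+k}(1+\omega^2+\sigma^2s).$$

Denote its points, functions and gradients by $u_{i,k}$, $\ell_{i,k}$ and $b_{i,k}$. In case (b), use the same track in every round. Round $i$ consists of the points

$$X_{i,k}=r_ip_i+\sigma^{-1}U_iu_{i,k},\qquad0\le k\le M_i,$$

all of radius $r_i$. For $k<M_i$, the point $X_{i,k}$ carries the *wall*

$$W_{i,k}(x)=G_i(x)+\ell_{i,k}(\sigma U_i^*x).$$

Its gradient is $p_i+\sigma U_ib_{i,k}$, of squared norm $1+\omega^2+\sigma^2\|b_{i,k}\|^2$. The point $X_{i,M_i}$ carries $G_{i+1}$ if $i<L$, and ends the list if $i=L$.

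Condition (T1) holds for all these functions. In case (a) no two rounds are congruent. In case (b) congruent rounds have the same walls.

If a listed point $X$ has radius $r\le3R$, then

$$|\langle p,X\rangle-r|\le3R\omega^2+2\omega\rho/\sigma\le\eta\quad\text{for }p=p_*\text{ and for every }p=p_j.\tag{3.4}$$

Here we used $\langle p,U_iu\rangle=\langle p-p_i,U_iu\rangle$. Put $r_{-1}=r_*$. By (3.3), (3.4) and induction,

$$\theta/2\le\theta-2\eta\le r_i-r_{i-1}\le3.\tag{3.5}$$

The induction continues because $R+2+3(L+1)\le3R$. Thus (3.4) holds throughout the list.

**Step 3. Walls are high outside their own rounds.** Let $X$ have radius $r$. Suppose that $X$ belongs to a round $j\not\equiv i$, or that $X=rp_*$ with $r\ge R/2$. We claim that

$$W_{i,k}(X)\ge r-\eta+\ell_{i,k}(u_{i,M_i})+1.\tag{3.6}$$

If $X=X_{j,l}$, then $\sigma U_i^*X=u_{j,l}+te$, where (3.1) and (3.2) give

$$t\ge\sigma R\omega\delta/4-2\rho\ge\rho.$$

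If $X=rp_*$, then $\sigma U_i^*X=te$ with $t\ge\sigma R\omega/16\ge\rho$, and $0\in K$. In both cases, (2.3) and (3.4) prove (3.6).

For $X=rp_*$ with $r<R/2$ we still have $t\ge0$. Since $\ell_{i,k}(0)\ge\ell_{i,k}(u_{i,M_i})-2\rho$, it follows that

$$W_{i,k}(X)\ge r-\eta-2\rho.\tag{3.7}$$

**Step 4. The list satisfies (T2).** This is clear up to the point $r_*p_*$. We first check that $X_{j,l}$ satisfies every earlier cut.

The opening cuts follow from $\langle p_*,z\rangle\ge r_*\|p_*\|^2$. This inequality, and (3.3) for $i<j$, hold at $X_{j,l}$ by (3.4) and (3.5), because

$$r_j-\eta\ge r_i+\eta\ge r_i(1+\omega^2)\qquad(-1\le i<j).$$

For $i=j$, (3.3) holds with equality.

On points of the form $r_jp_j+\sigma^{-1}U_ju$, the cut produced by $W_{j,k}$ is exactly the $k$-th cut of the track in $V$. So the earlier cuts of round $j$ hold.

For $i<j$, the point $X_{i,M_i}$ satisfies the cut produced by $W_{i,k}$. It is therefore enough to show that $W_{i,k}(X_{j,l})\ge W_{i,k}(X_{i,M_i})$. If $j\not\equiv i$, this follows from (3.4) and (3.6). If $j\equiv i$, we are in case (b), and the difference is at least

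$$r_j-r_i-2\sqrt2\rho\ge D\theta/2-3\rho\ge0.$$

It remains to check minimality. By Lemma 2.2, $u_{j,l}=\sum_{k<l}\mu_kb_{j,k}$, with $\mu_k\ge0$ supported on active cuts. Then

$$X_{j,l}=\Big(r_j-\sigma^{-2}\sum_k\mu_k\Big)p_j+\sum_k\sigma^{-2}\mu_k\,(p_j+\sigma U_jb_{j,k}).$$

The first coefficient is nonnegative by (2.4) and (3.1). All the cuts used here are active, so Lemma 2.2 proves (T2).

**Step 5. Each function governs the point that carries it.** The gradients of floors and walls lie within $2\sigma$ of $e'$. Between two such functions, a difference in value of $8\sigma^2$ is therefore sufficient. Note that $g-2\eta\ge8\sigma^2$. The gradient of $Q$ lies within $2\tau$ of all the others, so a difference of $2\tau^2$ is sufficient in comparisons with $Q$.

*Points carrying $Q$.* At $X=tp_*$ with $t\le r_*-\theta/2$, we have

$$Q(X)\le t+2\eta+3\tau^2-\tau(r_*-t).$$

If $t\ge R/2$, all floors and walls are at least $t-\eta$ there. The difference is then at least $\tau\theta/2-3\tau^2-3\eta\ge2\tau^2$. If $t<R/2$, then by (3.7) it is at least $\tau R/2-2\rho-4\tau^2\ge2\tau^2$.

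At every later point, of radius $r\ge r_*$, we have $Q\ge r-2\eta+3\tau^2$, while the function carried is at most $r+\eta$. This settles all comparisons with $Q$.

*Points carrying a wall.* By (T4) and (3.4),

$$W_{i,k}(X_{i,k})\le r_i+\eta-g.\tag{3.8}$$

By (3.4) and (3.6), the floors and the walls of noncongruent rounds are at least $r_i-\eta$ at this point. For walls of the same or a congruent round, (T3) gives

$$W_{i,l}(X_{i,k})-W_{i,k}(X_{i,k})\ge\tfrac g2\|b_{i,l}-b_{i,k}\|^2\ge\tfrac12\|\sigma U_i(b_{i,l}-b_{i,k})\|^2.$$

*Points carrying a floor.* At such a point, of radius $r$, the floors are at most $r+\eta$. All the walls are at least $r-\eta+g$, by (T4) and (3.6). So only the comparisons between floors remain.

At $r_*p_*$ we have

$$G_j-G_0=\tfrac14r_*\omega^2\|s_j-s_0\|^2\ge\tfrac12\|p_j-p_0\|^2.$$

At $X_{i,M_i}$, put $t=\langle u_{i,M_i},e\rangle/(\sigma\|\nu_i\|)$. Then $t\ge\theta/2$, $t\|\nu_i\|\le\rho/\sigma$, and

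$$G_j-G_{i+1}=r_i\omega^2(\langle s_i,s_j\rangle-\kappa)+t\omega\langle\nu_i,s_j-s_{i+1}\rangle.$$

If $j\equiv i-1$, this equals $\frac14t\omega\delta\|s_{i-1}-s_{i+1}\|^2$. That is at least $\frac12\|p_{i-1}-p_{i+1}\|^2$, since $\omega\le\theta\delta/4$. If $j\not\equiv i\pm1$, it is at least

$$\omega(R\omega\delta-2\rho/\sigma)\ge2\omega^2\ge\tfrac12\|p_j-p_{i+1}\|^2.$$

This completes Step 5, and (T3) follows.

**Step 6. The gap and the frame.** By (3.4), (3.5), (3.8) and Step 5, every function is at most $r_L-g+\eta$ at the point that carries it. At the last point, every function is at least $r_L-\eta$. Subtracting $r_L-g/2$ from all the functions gives (T4) with gap $g/4$. The length is at least $(L+1)M\ge RM/3$.

Let $K'$ be the closed ball of radius $4R$. It contains the list, and the $e'$-coordinate of the last point is at least $R-\rho/\sigma\ge\theta$. Every gradient $a$ satisfies $\langle a,e'\rangle\ge\frac12$. Hence, for $x,x'\in K'$,

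$$\langle a,25Re'+x-x'\rangle\ge(12.5-8\sqrt2)R\ge1.$$

The list is therefore a proximal track in the frame $(K',e')$ of size $25R$. □

*Proof of Theorem 3.1.* By Lemma 2.7, it suffices to construct long proximal tracks in frames of size $25R$, where $R=1/(125\varepsilon)$. Below, $c'>0$ denotes a sufficiently small constant.

(1) Use Example 2.6(2) with $M=\lfloor c'R\rfloor$, and Lemma 2.9(1) with $D=\lceil R\rceil$. Proposition 3.2(a) applies because $\rho^2=64M$ and $\delta=\frac12$. It gives length at least $cR^2$ in dimension $M+D\le1/\varepsilon$.

(2) Call $(d,\gamma)$ *attainable* if there are $c,g>0$ with the following property: for every large $\rho$, some frame of size $\rho$ in $\mathbb R^d$ admits, for each rule, a proximal track of gap $g$ and length at least $c\rho^\gamma$. By Example 2.6(1), $(d,1)$ is attainable for every $d$.

Suppose that $(d,\gamma)$ is attainable, with $1\le\gamma\le2$, and let $m\ge5$. We may assume $g\le\theta/2$. For large $R$, let $B$ be the least odd integer with $B^m\ge R$. In Lemma 2.9(2), $\delta^{-2}$ is then of order $R^{4/m}$. So Proposition 3.2(a) applies with $\rho=c'R^{1/2-2/m}$. It shows that $(d+2m,\gamma')$ is attainable, where

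$$\gamma'=1+\gamma\Big(\frac12-\frac2m\Big),\qquad2-\gamma'\le\frac{2-\gamma}2+\frac4m.$$

We now obtain $2-\gamma\le108/d$ by induction on $d$. For $d\le108$, take $\gamma=1$. For $d>108$, take $m=\lfloor d/8\rfloor\ge d/9$ and apply the induction hypothesis in dimension $d-2m\ge3d/4$. This gives $2-\gamma'\le72/d+36/d$.

(3) Use Example 2.6(1) with $M=\lfloor c'R^{1/6}\rfloor$ and $\rho=3M$. In Lemma 2.9(2), take $m=1$ and let $B$ be the least odd integer not below $6\rho/\theta$. Then $\delta^{-2}\rho^2$ is of order $\rho^6$, so Proposition 3.2(b) applies. It gives length at least $cR^{7/6}$ in dimension three. □

In low dimension, keeping the old cuts does improve on Lemma 2.1. The next theorem allows arbitrary convex cuts, so it also covers schemes for countable systems.

**Theorem 3.3.** *Let $d\in\{2,3\}$ and $0<\varepsilon\le1/2$. Let $C_0\supset C_1\supset\cdots$ be closed convex subsets of $\mathbb R^d$ with a common point of norm at most one, and let $x_n=P_{C_n}0$. The number of indices $n$ with $\operatorname{dist}(x_n,C_{n+1})\ge\varepsilon$ is*

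$$O(\varepsilon^{-1}\log(1/\varepsilon))\ \text{ if }d=2,\qquad O(\varepsilon^{-3/2})\ \text{ if }d=3,$$

*with absolute constants. In (1.4), this bounds the number of indices with $\|a_n\|\ge\varepsilon/\theta$.*

*Proof.* Multiply all the sets by $1/\varepsilon$, and keep only the indices in question. By (2.2), at most one of the corresponding points has norm below $1$.

Fix $S\ge1$, and let $y_1,\dots,y_N$ be, in order, those with $S\le\|y_k\|\le2S$. It suffices to prove $N=O(S\log2S)$ for $d=2$ and $N=O(S^{3/2})$ for $d=3$, and then to sum over dyadic $S\le1/\varepsilon$.

Put $\hat y_k=y_k/\|y_k\|$ and $E_{kl}=\|y_l\|^2-\|y_k\|^2$. By separation and (2.2), there are unit vectors $b_k$ such that, for $l>k$,

$$\langle b_k,y_l-y_k\rangle\ge1,\qquad0\le\langle\hat y_k,y_l-y_k\rangle\le\frac{E_{kl}}{2S},\qquad\|y_l-y_k\|^2\le E_{kl}.\tag{3.9}$$

For $k<N$, let $\beta_k$ be the angle between $b_k$ and $\hat y_k$. By (3.9), $\beta_k<\pi$. Put $\xi=S^{-1/2}$.

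**Step 1. Small angles.** If $\beta_k\le\xi$, then (3.9) gives

$$1\le\frac{E_{k,k+1}}{2S}+\sqrt{\frac{E_{k,k+1}}S}.$$

Hence $E_{k,k+1}\ge S/4$, and there are at most $12S$ such indices.

**Step 2. Rounding the directions.** Fix $\beta=2^j\xi<\pi$ with $j\ge0$, and consider the indices with $\beta<\beta_k\le2\beta$.

Subdivide the surface of a centered cube regularly and project it onto the unit sphere. Choose the mesh so that the cells have angular diameter below $\beta/2$ and comparable to $\beta$. Choose a $\xi$-net $\Omega$ of the cell boundaries with $O((\beta/\xi)^{d-2})$ points per cell.

Consider the shortest arc from $\hat y_k$ to $b_k$. The half adjacent to $b_k$ is longer than $\beta/2$, so it meets a cell boundary. The meeting point has the form $\mu b_k+\lambda\hat y_k$, where $\lambda\ge0$ and

$$\mu=\frac{\sin\psi}{\sin\beta_k}\ge\frac12\quad\text{for some }\psi\in[\beta_k/2,\beta_k].$$

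Choose $w_k\in\Omega$ within $\xi$ of this point. Then

$$\|w_k-\hat y_k\|\le3\beta,\qquad\langle w_k,y_l-y_k\rangle\ge\tfrac12-\xi\|y_l-y_k\|\quad(l>k).\tag{3.10}$$

**Step 3. Counting.** Group these indices into $O(\beta^{-2})$ blocks, in each of which $\|y_k\|^2$ varies by at most $S^2\beta^2$. Within a block, the directions $\hat y_k$ differ by at most $\beta$. So $w_k$ takes $O((\beta/\xi)^{d-2})$ values there.

Suppose that $n+1$ indices of one block share a value $w$. Sum (3.10) over consecutive pairs and apply the Cauchy–Schwarz inequality and (3.9). This gives

$$\frac n2-\sqrt{nS\beta^2}\le\langle w,y_{\rm last}-y_{\rm first}\rangle\le\frac{S\beta^2}2+3S\beta^2.$$

Since $S\beta^2\ge1$, we obtain $n+1=O(S\beta^2)$. The scale $\beta$ therefore contributes $O(S(\beta\sqrt S)^{d-2})$ indices. Summing over $\beta$ completes the proof. □

**Remark 3.4.**

1. Lemma 2.1 and Theorem 3.1(1) determine the exact worst-case order in infinite dimension. The lower bounds hold for every iterate up to the stated index, so selecting the best iterate does not help.
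2. For constant relaxation, three is the first dimension in which the method loses a power of $1/\varepsilon$ against the proximal point algorithm for convex minimization.
3. The hard function depends on $\varepsilon$ and on $\{\theta_n\}$. The lower bounds do not cover parameters chosen adaptively from the iterates, or resolvent parameters that vary with $n$. We have not determined the exact exponent in any fixed dimension $d\ge3$.

## 4. Applications to maximal monotone operators and variational inequalities

A proximal mapping is both the resolvent of a maximal monotone operator and a nonexpansive mapping. We therefore obtain the worst case for both classes.

**Corollary 4.1.** *Let $H$ be infinite-dimensional. Prescribe $\{\theta_n\}\subset[\theta,1]$ and $\{\alpha_n\}\subset[0,a]$, where $a<1$. As $\varepsilon\to0$, each of the following has exact order $\varepsilon^{-2}$, with constants depending only on $\theta$ or $a$.*

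1. *The worst-case number of steps of (1.4) until $\|Tx_n-x_n\|<\varepsilon$, over $T=(I+B)^{-1}$ with $B$ maximal monotone and having a zero of norm at most one.*
2. *The worst-case number of steps of (1.2) until $\|Sx_n-x_n\|<\varepsilon$, over nonexpansive $S$ with $\operatorname{dist}(x_0,F(S))\le1$.*

*Proof.* Translate so that $x_0=0$. The upper bounds follow from Lemma 2.1; in (1.2) we use $\|x_{n+1}-x_n\|\ge\frac{1-a}2\|Sx_n-x_n\|$. The lower bounds follow from Theorem 3.1(1), with $\theta_n=(1-\alpha_n)/2$ in part (2). □

Finally, no choice of infinite-dimensional Banach space removes the lower bound for (1.3). We use two classical results.

- Dvoretzky's theorem [17]: every infinite-dimensional Banach space contains, for each $m$, $m$-dimensional subspaces arbitrarily close to Euclidean in the Banach–Mazur distance.
- If differentiable convex functions on $\mathbb R^m$ converge pointwise to a differentiable convex function, then their gradients converge uniformly on bounded sets [18, Theorem 25.7].

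**Theorem 4.2.** *Let $E$ be an infinite-dimensional reflexive, strictly convex and smooth Banach space. Prescribe $r>0$ and $\{\alpha_n\}\subset[0,a]$, where $a<1$. There is $c=c(a)>0$ with the following property. For every sufficiently small $\varepsilon>0$, there are a finite-dimensional subspace $C\subset E$ and a Lipschitz monotone operator $A:C\to E^*$, with a zero of norm at most one, such that (1.3) started at $x_0=0$ satisfies*

$$\|x_n-v_n\|\ge\varepsilon\quad\text{for all }n<c\varepsilon^{-2}.$$

*Proof.* By rescaling $A$, we may assume $r=1$. Put $\theta_n=(1-\alpha_n)/2$. Theorem 3.1(1), after rescaling, provides a polyhedral $\varphi$ on some $\mathbb R^m$ with two properties. It has a minimizer $z$ with $\|z\|\le\frac12$, and its trajectory $\bar x_n$ under (1.4) has residual at least $2\varepsilon$ for $n<c\varepsilon^{-2}$.

Choose subspaces $E_j\subset E$ and identify them with $\mathbb R^m$ so that their norms $\|\cdot\|_j$ converge to the Euclidean norm. Their duality mappings $J_j$ are the gradients of $\frac12\|\cdot\|_j^2$. Hence $J_j\to I$ uniformly on bounded sets.

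Let $\varphi_j$ be the Moreau envelope of $\varphi$ with parameter $1/j$. Its gradient is Lipschitz and monotone, and vanishes at $z$. Compose this gradient with a linear extension operator $E_j^*\to E^*$ to obtain $A_j:E_j\to E^*$. With $C=E_j$ and $A=A_j$, the first two lines of (1.3) become

$$J_jv_n^j+\nabla\varphi_j(v_n^j)=J_jx_n^j,\qquad J_ju_n^j=\alpha_nJ_jx_n^j+(1-\alpha_n)J_jv_n^j.$$

We show by induction on $n<c\varepsilon^{-2}$ that $x_n^j\to\bar x_n$ and $v_n^j\to T\bar x_n$ as $j\to\infty$. The first assertion is trivial for $n=0$.

Suppose that $x_n^j\to\bar x_n$. Since $\varphi$ is Lipschitz, the vectors $f_j=\nabla\varphi_j(v_n^j)$ are bounded, and hence so are the $v_n^j$. The point $y_j=v_n^j-f_j/j$ satisfies $f_j\in\partial\varphi(y_j)$ and $y_j+f_j\to\bar x_n$. Therefore

$$y_j=T(y_j+f_j)\to T\bar x_n.$$

It follows that $v_n^j\to T\bar x_n$ and $u_n^j\to\alpha_n\bar x_n+(1-\alpha_n)T\bar x_n$.

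Thus the coefficients of the first $n+1$ cuts of (1.3) converge to positive multiples of those in (1.4). The point $z$ satisfies the limiting cuts strictly, by (2.1) and $\theta_k<1$. So for each $t\in(0,1]$, the point $(1-t)\bar x_{n+1}+tz$ is feasible for all large $j$.

Now $x_{n+1}^j$ minimizes $\|\cdot\|_j$ over these cuts. Consequently these points are bounded, and every cluster point satisfies the limiting cuts and has norm at most $\|\bar x_{n+1}\|$. Hence $x_{n+1}^j\to\bar x_{n+1}$, which completes the induction.

Only finitely many steps are involved, so any sufficiently large $j$ gives the required $C$ and $A$. □
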